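# A dimension threshold for testing partial effects in Fréchet regression on Bures–Wasserstein manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tests of partial effects in Fréchet regression with $n$ responses that are $d\times d$ covariance matrices, when $d$ grows with $n$. For $d\le n^{1-\epsilon}$, so that a response may have nearly $n^2$ free entries, we construct a jackknife randomization test with asymptotically exact level. Its power function agrees uniformly with that of the squared-norm test in a Gaussian shift model with known covariance, and its separation rate is minimax. The exponent one cannot be raised. For $d=n^a$ with $a>1$, there are models with uniformly bounded spectra in which no test attains the Gaussian rate. In these models, detecting a partial effect is as hard as estimating it, up to an arbitrarily small power of $n$. No such transition occurs under the flat Frobenius metric. We also give a dimension-free criterion for convexity of the signed Fréchet objective, which settles the non-commutative example left open by Xu and Li.

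*Some key words:* Generalized jackknife; High-dimensional testing; Minimax separation; Moment matching; Optimal transport; Randomization test.

## 1. Introduction

Studies of gene co-expression and brain connectivity record one covariance matrix per subject and ask whether it depends on a covariate after adjustment for others. Fréchet regression (Petersen & Müller, 2019) phrases this question through a metric. For the Bures–Wasserstein metric, Xu & Li (2025b) gave a test of global effects and Xu & Li (2025a) a test of partial effects. Their theory keeps the matrix dimension $d$ fixed. Yet their application has 210 free entries per response and 181 subjects, and their simulations reach 465 entries with 200 subjects. This raises the question of how large $d$ can be, for any test.

Existing results do not answer it. Kroshnin et al. (2021a) prove a central limit theorem for Bures–Wasserstein means in fixed dimension, and the error bound for their bootstrap contains a term $d^3/n^{1/2}$ (Kroshnin et al., 2021b). Song et al. (2026) test global and partial effects in a fixed general metric space, with a loss of local power; see also Cai et al. (2026). Dimension-free estimation rates for barycenters are known (Le Gouic et al., 2023), but they do not calibrate a test. In a linear space the answer is well understood: a difference of means can be detected far below the estimation error, in any dimension (Chen & Qin, 2010; Wang & Xu, 2022). Those methods rest on the unbiasedness of sample means, which Fréchet means lack.

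We show that the linear theory survives on the Bures–Wasserstein manifold up to $d\approx n$ and in general no further. Let $\Delta$ be the partial effect and $\Gamma$ the covariance of its influence function. For $d\le n^{1-\epsilon}$, Theorem 2 gives a test with asymptotically exact level and an explicit power function. It detects $\Delta$ once $\|\Delta\|^2\gg\|\Gamma\|_{\rm HS}/n$. For $d\ge n^{1+\epsilon}$, Theorem 3 gives models in which much larger effects, with $\|\Delta\|^2$ almost as large as the squared estimation error $d/n$, cannot be detected. The paper is theoretical and contains no numerical study.

Several of our tools are borrowed. The generalized jackknife is due to Schucany et al. (1971), and Koltchinskii (2022) used it for smooth functionals in high dimension. Sign changes of batchwise estimators follow Canay et al. (2017). The moment-matching lower bound follows Lepski et al. (1999).

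We write $[k]=\{1,\dots,k\}$ and $\vec x=(1,x^\top)^\top$. The symmetric and positive definite $d\times d$ matrices are $\mathbb S^d$ and $\mathbb S^d_{++}$, and $\mathbb S^d[a,b]$ is the set of those with spectrum in $[a,b]$. Matrices carry the Frobenius inner product. An unsubscripted norm is the Hilbert norm of a vector or matrix, or the operator norm of a map between such spaces; $\|\cdot\|_{\rm op}$ is the spectral norm of a matrix. For a random element $U$ of a Hilbert space, put
$$[\![U]\!]=\|E(U\otimes U)\|_{\rm HS}^{1/2},$$
where HS denotes the Hilbert–Schmidt norm. Constants $c,C>0$ never depend on $n$ or $d$.

## 2. Fréchet regression with growing matrix dimension

### 2.1. Model

The squared Bures–Wasserstein distance is
$$W^2(S,Q)=\operatorname{tr}S+\operatorname{tr}Q-2\operatorname{tr}(S^{1/2}QS^{1/2})^{1/2}.$$
We observe $n$ independent copies of $(X,Q)\in\mathbb R^p\times\mathbb S^d_{++}$, with $p$ fixed. Let $\Xi=E\vec X\vec X^\top$ and $w(x,X)=\vec x^\top\Xi^{-1}\vec X$. The Fréchet regression function is
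$$Q^*(x)=\operatorname*{argmin}_{S\in\mathbb S^d_{++}}F(x,S),\qquad F(x,S)=E\{w(x,X)W^2(S,Q)\}.$$
The weights may be negative. They reproduce affine functions: $E\{w(x,X)f(X)\}=f(x)$ for affine $f$. The model is correctly specified if $Q^*(x)$ is the conditional Fréchet mean of $Q$ given $X=x$. Our positive results do not need correct specification, and our lower bounds hold under it.

For $J\subset[n]$, let $F_J$, $\hat\Xi_J$ and $\hat\mu_J$ be the versions of $F$, $\Xi$ and $EX$ under the empirical law of the observations in $J$.

### 2.2. Partial-effect contrast

Write $X=(Y,Z)$, and let $\mathcal X$ be a compact convex set containing the support of $X$. The null hypothesis is
$$H_0:\quad Q^*(y,z)=Q^*(y,z')\quad\text{for all }(y,z),(y,z')\in\mathcal X.$$
Choose a probability measure $\nu$ on pairs $(x,x')\in\mathcal X^2$ that share their $y$-component, and let $\bar\nu$ be the average of its two marginals. Define
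$$(Df)(x,x')=f(x)-f(x'),\qquad \Delta=DQ^*.$$
The map $D:L^2(\bar\nu;\mathbb S^d)\to L^2(\nu;\mathbb S^d)$ has norm at most 2. The null hypothesis implies $\Delta=0$. The converse holds when $\nu$ has full support and $Q^*$ is continuous.

### 2.3. Transport maps and their derivatives

Let $\nabla$ denote differentiation in $S$. Then $\nabla W^2(S,Q)=I-T_S^Q$, where
$$T_S^Q=Q^{1/2}(Q^{1/2}SQ^{1/2})^{-1/2}Q^{1/2}$$
is the optimal transport map (Kroshnin et al., 2021a). For $A\in\mathbb S^d$, write $h_A(S,Q)=\langle A,\nabla^2W^2(S,Q)A\rangle$.

**Lemma 1.** *With $R_t=(S+t^2Q^{-1})^{-1}$,*
$$T_S^Q=\frac2\pi\int_0^\infty R_t\,dt,\qquad \nabla^2W^2(S,Q)A=\frac2\pi\int_0^\infty R_tAR_t\,dt.\tag{1}$$

*(i) In the Loewner order, $T_S^Q$ and $h_A(S,Q)$ are nondecreasing in $Q$ and nonincreasing in $S$. Both are homogeneous of degree $1/2$ in $Q$, and $h_A(sI,qI)=\frac12q^{1/2}s^{-3/2}\|A\|^2$.*

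*(ii) For $S,Q\in\mathbb S^d[1/\kappa,\kappa]$ we have $\|T_S^Q\|_{\rm op}\le\kappa$. For $j\ge1$, the $j$th derivative of $S\mapsto T_S^Q$ is bounded, as a multilinear map in Frobenius norm, by a constant depending only on $j$ and $\kappa$.*

The residual of the transport map from its linear regression on $X$ is
$$e(S)=T_S^Q-I+\nabla F(X,S),\qquad\text{which satisfies}\quad E\{\vec X\otimes e(S)\}=0.\tag{2}$$
With $H_x=\nabla^2F\{x,Q^*(x)\}$, define
$$\xi(x)=w(x,X)\,e\{Q^*(x)\},\qquad \psi(x)=H_x^{-1}\xi(x),\qquad \eta=D\psi.$$
Here $\psi$ and $\eta$ are the influence functions of $Q^*$ and $\Delta$. Their covariance operators are $\Gamma_0=E(\psi\otimes\psi)$ and $\Gamma=E(\eta\otimes\eta)$.

### 2.4. Assumptions

A single constant $\kappa\ge1$ governs all four assumptions.

**Assumption 1.** $\|x\|\le\kappa$ on $\mathcal X$, and $\operatorname{Var}(X)\succeq I/\kappa$.

**Assumption 2.** $Q\in\mathbb S^d[1/\kappa,\kappa]$ almost surely.

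**Assumption 3.** For each $x\in\mathcal X$, the minimizer $Q^*(x)$ is unique and lies in $\mathbb S^d[1/\kappa,\kappa]$, and $\lambda_{\min}(H_x)\ge1/\kappa$.

**Assumption 4.** $\|\Gamma\|_{\rm HS}\ge(1+\|\Gamma_0\|_{\rm HS})/\kappa$.

Let $\mathscr P_d(\kappa)$ be the class of laws satisfying them. Assumptions 1–3 are dimension-uniform versions of conditions of Xu & Li (2025a). Unlike those authors, we take the covariates bounded and impose Assumption 3 on a convex set. We do not use their quantitative separation condition.

Assumption 4 says that the noise neither vanishes nor cancels in the contrast. For a fixed law it only requires $\Gamma\neq0$. Lemma 3 shows that, for finitely supported $\nu$, bounded heteroscedasticity rules out cancellation.

Assumption 3 is delicate because the weights have both signs. Nguyen & Uribe (2026) obtain existence of a minimizer under a spectral dominance condition, and uniqueness within a small geodesic ball. The following criterion gives global convexity.

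**Proposition 1.** *Let $Q_0\in\mathbb S^d[1/\kappa_0,\kappa_0]$ be a random matrix independent of $X$. Suppose that, for a function $0\le r<1$ and a constant $c_0>0$,*
$$\{1-r(X)\}^2Q_0\preceq Q\preceq\{1+r(X)\}^2Q_0,\qquad E\{|w(x,X)|\,r(X)\}\le1-c_0 .$$
*Then $\lambda_{\min}\{\nabla^2F(x,S)\}\ge\frac12c_0\kappa_0^{-1/2}\|S\|_{\rm op}^{-3/2}$ for every $S\in\mathbb S^d_{++}$. Moreover, $F(x,\cdot)$ has a unique minimizer, which lies in $\mathbb S^d[c_0^2/\kappa_0,4\kappa_0]$.*

**Example 1 (non-commutative design).** Example 2 of Xu & Li (2025a) has $X$ uniform on $[-1,1]^4$ and
$$Q=UVA(X)^2VU^\top,\qquad A(x)=A_0+(\beta^\top x)I,\qquad \|\beta\|^2\le0.145 .$$
Here $U$ is random orthogonal with $2\times2$ diagonal blocks, and $V$ is diagonal with entries in $[0.9,1.1]$ and mean $I$. The variables $U,V,X$ are independent, and $A_0\succeq2I$ is a multiple of the identity on each block. Those authors leave the verification of their assumptions open.

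Take $Q_0=UVA_0^2VU^\top$ and $r(X)=|\beta^\top X|/2$. Since $Ew(x,X)^2\le13$,
$$E\{|w(x,X)|r(X)\}\le\tfrac12(13\times0.145/3)^{1/2}<0.4 .$$
By Proposition 1, $F(x,\cdot)$ is convex, and strongly convex on bounded sets, uniformly in $x$. At $S=A(x)^2$ we have $E(T_S^Q\mid X)=A(X)A(x)^{-1}$. Hence $A(x)^2$ is stationary both for $F(x,\cdot)$ and for the conditional Fréchet function. The model is therefore correctly specified, and their separation and curvature assumptions hold. If $\|A_0\|_{\rm op}$ is kept bounded, the constants in Assumptions 1–3 do not depend on $d$.

**Example 2 (two-group design).** Let $(Y,Z)$ be uniform on $\{\pm1\}^2$, with $Y$ independent of $(Z,Q)$. Given $Z=z$, let $Q$ have a law $P_z$ on $\mathbb S^d[1/\kappa_0,\kappa_0]$ with Fréchet mean $B_z$. Take $\mathcal X=[-1,1]^2$, and let $\nu$ be uniform on the two pairs $((y,1),(y,-1))$, $y=\pm1$.

Then $F(x,\cdot)$ is the Fréchet function of the mixture $\frac12(1+z)P_1+\frac12(1-z)P_{-1}$. The model is correctly specified, and Proposition 1 with $r=0$ gives Assumptions 1–3 with $\kappa$ depending only on $\kappa_0$. Also $\|\Delta\|=\|B_1-B_{-1}\|$ and $e(S)=T_S^Q-E(T_S^Q\mid Z)$. On the event $Z=-1$, the average of $\eta$ over the two pairs equals $-2H^{-1}e(B_{-1})$, where $H$ is the Hessian at $z=-1$. Lemma 2 therefore gives
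$$\|\Gamma\|_{\rm HS}\ge c\,\|\operatorname{Cov}(T^Q_{B_{-1}}\mid Z=-1)\|_{\rm HS}.\tag{3}$$

## 3. Test statistic and asymptotic theory

### 3.1. Test statistic

At $x=\hat\mu_J$ all weights equal one, so $F_J(x,\cdot)$ is strictly convex and is minimized by the sample Fréchet mean. Define $\hat Q_J(x)$ by following this minimizer continuously, through local minimizers with positive definite Hessian, as the covariate moves along the segment from $\hat\mu_J$ to $x$. Such a path is unique by the implicit function theorem. If it fails to exist for some $x\in\mathcal X$, set $\hat Q_J\equiv I$. When the path exists and $F_J(x,\cdot)$ is convex, $\hat Q_J(x)$ is the usual Fréchet regression estimator.

Fix an integer $k\ge1$ and let $K=\lceil\log_2n\rceil$. Divide the sample into $K$ batches, each made of $k$ blocks of $m=\lfloor n/(Kk)\rfloor$ observations. For $A\subset[k]$, let $J(b,A)$ be the union of the corresponding blocks of batch $b$. The jackknifed fit from that batch is
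$$\check Q_b=\sum_{\emptyset\ne A\subset[k]}\frac{(-1)^{k-|A|}|A|^k}{k!}\,\hat Q_{J(b,A)}.\tag{4}$$
For $s\in\{\pm1\}^K$, put
$$\mathcal T_n(s)=\Big\|\sum_{b=1}^Ks_bD\check Q_b\Big\|^2 .$$
The test $\Phi_{n,\alpha}$ rejects when
$$2^{-K}\#\{s:\mathcal T_n(s)\ge\mathcal T_n(1,\dots,1)\}\le\alpha .$$
Its calibration needs no estimate of a covariance operator or of its eigenvalues.

The test rests on the following expansion. The remainder is measured by $[\![\cdot]\!]$, which controls inner products between independent batches and can be much smaller than the root mean square.

**Theorem 1.** *Suppose Assumptions 1–3 hold. There are constants $c,C$, depending only on $(p,\kappa,k)$, such that the following holds if $m\ge3$ and $d\log m\le cm$. Write*
$$\check Q_b-Q^*=\frac1{km}\sum_{i\in J(b,[k])}\psi_i+\mathrm{Rem}_b .$$
*There is an event $\mathcal E_b$, determined by batch $b$ and of probability at least $1-Cm^{p+2}e^{-cm/d}$, such that in $L^2(\bar\nu;\mathbb S^d)$*
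$$[\![\mathrm{Rem}_b1_{\mathcal E_b}]\!]^2\le C\Big\{\frac{d\log m}{m^2}\big(1+\|\Gamma_0\|_{\rm HS}\big)+\Big(\frac dm\Big)^{k+1}\Big\}.$$

### 3.2. Asymptotic level and power

Our benchmark is the linear Gaussian problem with known covariance. For $G\sim N(0,\Gamma)$, let $q_{1-\alpha}$ be the $(1-\alpha)$-quantile of $\|G\|^2$, and put
$$\pi_\alpha(h,\Gamma)=P(\|h+G\|^2>q_{1-\alpha}).$$

**Theorem 2.** *Let $\alpha,\epsilon\in(0,1)$ and $(k+1)\epsilon>1$. For every $\kappa$, as $n\to\infty$,*
$$\sup_{d\le n^{1-\epsilon}}\ \sup_{P\in\mathscr P_d(\kappa)}\big|E_P\Phi_{n,\alpha}-\pi_\alpha(n^{1/2}\Delta,\Gamma)\big|\to0 .$$
*In particular, the rejection probability tends to $\alpha$ uniformly under $H_0$, and it tends to one whenever $n\|\Delta\|^2/\|\Gamma\|_{\rm HS}\to\infty$.*

*Remark 1.* The shape of the spectrum of $\Gamma$ is unrestricted, so chi-squared mixture limits and normal limits are both covered. The null hypothesis allows $Z$ to change the dispersion of $Q$. For fixed $d$, the theorem gives the exact power at distance $n^{-1/2}$ from the null, whereas Xu & Li (2025a) prove consistency of their test at distance $n^{-1/2+c}$ with $c>0$.

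*Remark 2.* The proof applies unchanged to $D\check Q_b-\Delta$. Inverting the test therefore gives a confidence set for $\Delta$ with asymptotically exact coverage.

### 3.3. Limits to testing when $d>n$

When $d$ exceeds $n$, no test attains the Gaussian benchmark. This is so even if the model is correctly specified and the order of $\|\Gamma\|_{\rm HS}$ is known.

**Theorem 3.** *Let $a>1$, $0<\delta<(a-1)/3$ and $d=\lceil n^a\rceil$. There is a $\kappa$, depending only on $\delta$, such that for all large $n$ there are finite sets $\mathscr N_n,\mathscr A_n\subset\mathscr P_d(\kappa)$ of two-group laws with the following properties.*

*(i) Every law in either set has $\|\Gamma\|_{\rm HS}\asymp(dn^{1+\delta})^{1/2}$.*

*(ii) $H_0$ holds on $\mathscr N_n$, while on $\mathscr A_n$*
$$\|\Delta\|^2\ge\frac{cd}{n^{1+\delta}},\qquad\text{and hence}\qquad\frac{n\|\Delta\|^2}{\|\Gamma\|_{\rm HS}}\ge c\,n^{(a-1-3\delta)/2}\to\infty .$$

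*(iii) With the infimum taken over all tests,*
$$\inf_\Phi\Big\{\max_{P\in\mathscr N_n}E_P\Phi+\max_{P\in\mathscr A_n}E_P(1-\Phi)\Big\}\to1 .$$

In the construction, $Z$ changes the distribution of a small fraction of the correlations, and it does so in the same way under both hypotheses. Whether this moves the Fréchet mean depends on nuisance parameters that affect other entries and are too small to measure.

To state the transition in minimax terms, take $d=\lceil n^a\rceil$ and $0<b\le a$. Consider the two-group laws in $\mathscr P_d(\kappa)$ with $\|\Gamma\|_{\rm HS}\le n^b$. Let $\rho^*(a,b)$ be the infimum of those $\rho$ such that, for every $\kappa$, the hypotheses $\Delta=0$ and $\|\Delta\|^2\ge n^\rho$ can be tested with both error probabilities tending uniformly to zero.

**Corollary 1.** *We have*
$$\rho^*(a,b)=\begin{cases}b-1,& a<1,\\ a-1,& a>1\ \text{and}\ b\ge(a+1)/2.\end{cases}$$
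*For $a>1$ and $b<(a+1)/2$, we have $\max(b-1,2b-2)\le\rho^*(a,b)\le a-1$.*

Under the Frobenius metric the exponent $b-1$ is attained for every $a$. Indeed, the statistic of Chen & Qin (2010) is unbiased for $\|\Delta\|^2$ and has variance $O(n^{2b-2}+n^{b-1}\|\Delta\|^2)$. The jump to the estimation exponent $a-1$ is thus an effect of the geometry.

The barrier also requires dispersed responses. If the responses are concentrated, our test remains exact in a range that includes $d\gg n$.

**Proposition 2.** *There is $\epsilon_0>0$, depending only on $(p,\kappa)$, with the following property. For any $a,\epsilon>0$, the conclusion of Theorem 2 holds with $k=1$, uniformly over $d\le n^a$ and over laws in $\mathscr P_d(\kappa)$ with $\|Q-I\|_{\rm op}\le\epsilon_0$ almost surely and $d\le n^{1-\epsilon}\|\Gamma\|_{\rm HS}$.*

*Remark 3.* The threshold $a=1$ concerns results that hold for every $\kappa$. We do not determine the threshold for a given $\kappa$, or the value of $\rho^*$ in the last case of Corollary 1.

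# Supplementary material

## A. Proof of Theorem 1

We first show that $\hat Q_J$ is close to a deterministic smooth function of an ordinary sample mean. We then compute the effect of the jackknife on that function.

Let $m\le|J|\le km$, and let a bar denote an average over $J$. Put $\mathcal S=\mathbb S^d[1/(2\kappa),2\kappa]$ and $g_i(S)=\vec X_i\otimes e_i(S)$, a list of $p+1$ matrices. By (2) and Lemma 1, on $\mathcal S$ we have
$$Eg_i=0,\qquad\|g_i\|\le Cd^{1/2},\qquad\|\nabla g_i\|+\|\nabla^2g_i\|\le C .$$
The empirical weights reproduce the affine function $\nabla F(\cdot,S)$. Hence
$$\nabla F_J(x,S)=\nabla F(x,S)-\vec x^\top\hat\Xi_J^{-1}\bar g(S),\qquad \bar\xi(x)=\vec x^\top\Xi^{-1}\bar g\{Q^*(x)\}.\tag{A1}$$

**Step 1: the population inverse.** Let $\mathbb B_x$ be the closed Frobenius ball of radius $r$ about $Q^*(x)$. For a small constant $r$, Lemma 1 gives $\mathbb B_x\subset\mathcal S$ and $\nabla^2F(x,\cdot)\succeq3/(4\kappa)$ on $\mathbb B_x$. Put $r_0=r/(4\kappa)$. We use the following fact.

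(∗) If $\nabla^2f\succeq1/(2\kappa)$ on $\mathbb B_x$ and $\|\nabla f\{Q^*(x)\}\|\le r_0$, then $f$ has exactly one stationary point in $\mathbb B_x$, and it lies within $r/2$ of the centre.

Indeed, the minimizer $S$ over the ball satisfies $\langle\nabla f(S),S-Q^*(x)\rangle\le0$. Strong convexity then gives $\|S-Q^*(x)\|\le2\kappa r_0$.

By (∗), for $\|v\|\le r_0$ the equation $\nabla F(x,S)=v$ has a unique solution $\phi_x(v)\in\mathbb B_x$. By the inverse function theorem and Lemma 1, the derivatives of $\phi_x$ of orders $1,\dots,k+1$ are bounded by $C$. Also $\phi_x(0)=Q^*(x)$ and $\phi_x'(0)=H_x^{-1}$. Extend $\phi_x$ to a Lipschitz map on $\mathbb S^d$ by first projecting $v$ onto the ball of radius $r_0$.

Uniqueness and compactness make $Q^*$ continuous. For $x'$ near $x$, strong convexity gives
$$\|Q^*(x')-Q^*(x)\|\le C\|\nabla F\{x,Q^*(x')\}-\nabla F\{x',Q^*(x')\}\|\le Cd^{1/2}\|x-x'\| .$$
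As $\mathcal X$ is convex, this Lipschitz bound holds on all of $\mathcal X$.

**Step 2: localization.** Take a net of $\mathcal X$ with mesh $m^{-1/2}$ and at most $Cm^{p/2}$ points. Apply Lemma 4 at each point of the net, and use the Lipschitz bounds between points. For $t\ge0$, outside an event of probability $Cm^{p/2}d^2e^{-t^2}$,
$$\|\hat\Xi_J-\Xi\|+\sup_x\|\bar g\{Q^*(x)\}\|+\sup_x\|\nabla\bar g\{Q^*(x)\}\|\le C(d/m)^{1/2}(1+t).\tag{A2}$$
Let $\mathcal E_J$ be the event that the left side is below a small constant. Its probability is at least $1-Cm^{p+2}e^{-cm/d}$.

Choose $r$, and then this constant, small enough. By (A1), on $\mathcal E_J$ the function $F_J(x,\cdot)$ satisfies the conditions of (∗) for every $x$, and $\|\bar\xi(x)\|\le r_0$. Its stationary point in $\mathbb B_x$ is a nondegenerate local minimizer. This point is continuous in $x$ by uniqueness, and at $x=\hat\mu_J$ it is the sample Fréchet mean. It is therefore $\hat Q_J(x)$.

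**Step 3: a nonlinear Bahadur representation.** We claim that, for each $x$,
$$E\big[\|\hat Q_J(x)-\phi_x\{\bar\xi(x)\}\|^21_{\mathcal E_J}\big]\le Cd/m^2.\tag{A3}$$
Suppress $x$, and put $u_i(v)=g_i\{\phi(v)\}-g_i\{\phi(0)\}$. On $\mathcal E_J$, strong convexity and (A1) give
$$\|\hat Q_J-\phi(\bar\xi)\|\le C\|\nabla F_J\{\phi(\bar\xi)\}\|\le C\|\hat\Xi_J-\Xi\|\,\|\bar g(Q^*)\|+\frac Cm\Big\|\sum_{i\in J}u_i(\bar\xi)\Big\|.$$
The first term has second moment at most $Cd/m^2$, by Cauchy–Schwarz and Lemma 4.

For the second term we use a leave-two-out argument familiar from algorithmic stability (Bousquet et al., 2020). Each $u_i$ is $C$-Lipschitz, vanishes at zero, and has mean zero at every fixed $v$. Let
$$v_i=\bar\xi-\xi_i/|J|,\qquad v_{ij}=v_i-\xi_j/|J| .$$
Each deletion moves the argument by at most $Cd^{1/2}/m$. Replacing every $u_i(\bar\xi)$ by $u_i(v_i)$ thus changes the sum by at most $Cd^{1/2}$. Next, $E\|u_i(v_i)\|^2\le CE\|v_i\|^2\le Cd/m$. For $i\ne j$,
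$$E\langle u_i(v_i),u_j(v_j)\rangle=E\langle u_i(v_i)-u_i(v_{ij}),\,u_j(v_j)-u_j(v_{ij})\rangle\le Cd/m^2,$$
because each of the three added terms vanishes on integrating out observation $i$ or observation $j$. Hence $E\|\sum_iu_i(\bar\xi)\|^2\le Cd$, which proves (A3).

**Step 4: the jackknife.** Let $\mathcal E_b=\bigcap_A\mathcal E_{J(b,A)}$. Let $\zeta_1,\dots,\zeta_k$ be the block averages of $\xi$ in batch $b$, and let $\zeta_A=|A|^{-1}\sum_{l\in A}\zeta_l$. Write $\Theta_{j,x}=\phi_x^{(j)}(0)/j!$.

By Lemma 4, $E\|\zeta_A(x)\|^{2k+2}\le C(d/m)^{k+1}$. Taylor's theorem and (A3) show that, on $\mathcal E_b$,
$$\hat Q_{J(b,A)}=\sum_{j=0}^k\Theta_j[\zeta_A,\dots,\zeta_A]$$
up to an error with mean square at most $C\{d/m^2+(d/m)^{k+1}\}$. By Lemma 2(a), these errors obey the bound in the theorem.

For $j\le k$,
$$|A|^k\Theta_j[\zeta_A,\dots,\zeta_A]=\sum_{f:[k]\to A}\Theta_j[\zeta_{f(1)},\dots,\zeta_{f(j)}].$$
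In the alternating sum (4), inclusion–exclusion removes every $f$ that is not onto $[k]$. The term of degree $j$ therefore becomes the average of $\Theta_j[\zeta_{f(1)},\dots,\zeta_{f(j)}]$ over permutations $f$. Degrees zero and one give $Q^*$ and the batch average of the $\psi_i$.

For $j\ge2$, write $\Theta_j[\zeta_1,\dots,\zeta_j]=L(H^{-1}\zeta_1)$. The operator $L$ acts separately at each $x$, is independent of $\zeta_1$, and satisfies
$$\|L\|\le C\prod_{l=2}^j\sup_x\|\zeta_l(x)\| .$$
Integrating (A2) gives $E\sup_x\|\zeta_l(x)\|^2\le Cd\log m/m$. Since $[\![H^{-1}\zeta_1]\!]^2=\|\Gamma_0\|_{\rm HS}/m$, Lemma 2(c) yields
$$[\![\Theta_j[\zeta_1,\dots,\zeta_j]]\!]^2\le C\Big(\frac{d\log m}m\Big)^{j-1}\frac{\|\Gamma_0\|_{\rm HS}}m .$$
The triangle inequality for $[\![\cdot]\!]$ completes the proof. ∎

## B. Proof of Theorem 2

It suffices to show that every sequence of dimensions and laws has a subsequence along which the difference in the theorem tends to zero. Put
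$$\gamma=\|\Gamma\|_{\rm HS},\quad\Lambda=\Gamma/\gamma,\quad n'=Kkm,\quad h=(n'/\gamma)^{1/2}\Delta,\quad v_i=(n'\gamma)^{-1/2}\eta_i .$$
Then $n'/n\to1$. Also $\|v_i\|^2\le\beta_n:=Cd/(n\gamma)\to0$, and since $\gamma\le Cd$ we may take $\beta_n\ge3/n'$.

**Step 1: linearization.** With probability tending to one, all the events $\mathcal E_b$ occur. On their intersection,
$$(km/\gamma)^{1/2}D\check Q_b=U_b+V_b,$$
where
$$U_b=K^{-1/2}h+K^{1/2}\sum_{i\in J(b,[k])}v_i,\qquad V_b=(km/\gamma)^{1/2}D\,\mathrm{Rem}_b1_{\mathcal E_b}.$$
By Theorem 1, Assumption 4 and $(k+1)\epsilon>1$,
$$[\![V_b]\!]^2\le C\{d\log m/m+m(d/m)^{k+1}\}=O(n^{-c}).\tag{B1}$$
Also $[\![U_b]\!]\le1+K^{-1/2}\|h\|$.

The diagonal terms of $\mathcal T_n(s)$ do not depend on $s$. The test is therefore unchanged if $\mathcal T_n(s)$ is replaced by
$$\tilde M(s)=K^{-1}\sum_{a\ne b}s_as_b\langle U_a+V_a,U_b+V_b\rangle .$$
Let $M(s)$ be the same expression without the $V$'s. Batches are independent and $K=O(\log n)$, so Lemma 2(b) and (B1) give
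$$E\max_s|\tilde M(s)-M(s)|=o(1+\|h\|).\tag{B2}$$
Below, $s$ and $s'$ are uniform sign vectors, independent of each other and of the data, and $\mathbf 1=(1,\dots,1)$.

**Step 2: large signals.** Suppose $\|h\|\to\infty$. The variable $M(\mathbf1)$ has mean $(1-1/K)\|h\|^2$ and variance at most $4\|h\|^2+2$. On the other hand,
$$EM(s)^2\le2[\![U_1]\!]^4=o(\|h\|^4).$$
With (B2), this shows that the randomization $p$-value tends to zero in probability. Chebyshev's inequality also gives $\pi_\alpha\to1$. From now on we may assume that $\|h\|$ is bounded.

**Step 3: Gaussian replacement.** We use Lindeberg's method, as Wang & Xu (2022) do for linear data. Condition on $s,s'$. Any fixed linear combination of $M(\mathbf1)$, $M(s)$ and $M(s')$ has the form
$$\text{constant}+\sum_ic_i\langle h,v_i\rangle+\sum_{i<j}c_{ij}\langle v_i,v_j\rangle$$
with bounded coefficients. Replace the $v_i$, one at a time, by independent $N(0,\Lambda/n')$ elements. At step $i$, the part that depends on $v_i$ is $\langle v_i,Z_i\rangle$, where $Z_i=c_ih+\sum_{j\ne i}c_{ij}v_j$ is independent of $v_i$.

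For independent $v,v'$, each either original or Gaussian,
$$E\langle v,h\rangle^4\le\frac{\beta_n\|h\|^4}{n'},\qquad E\langle v,\Lambda v\rangle^2\le\frac{\beta_n}{n'},\qquad E\langle v,v'\rangle^4\le\frac{\beta_n^2}{n'^2}.$$
For original variables, these follow from $\|v\|^2\le\beta_n$, $E\langle v,\Lambda v\rangle=1/n'$ and $E\langle v,v'\rangle^2=1/n'^2$. For Gaussian variables, they follow from the fourth-moment formula and $\beta_n\ge3/n'$.

Given $v_i$, the terms $\langle v_i,v_j\rangle$ are independent and centred. Hence
$$E\langle v_i,Z_i\rangle^2\le C/n,\qquad E\langle v_i,Z_i\rangle^4\le C\beta_n/n,\qquad E|\langle v_i,Z_i\rangle|^3\le C\beta_n^{1/2}/n .$$
The first two conditional moments agree at each step. The characteristic function therefore changes in total by $O(\beta_n^{1/2})=o(1)$.

**Step 4: the Gaussian problem.** Now let $U_b=K^{-1/2}h+G_b$, with independent $G_b\sim N(0,\Lambda)$. Put $G(s)=K^{-1/2}\sum_bs_bG_b$. The variable $K^{-1}\sum_b\|U_b\|^2$ has mean $\operatorname{tr}\Lambda+O(1/K)$ and variance $O(1/K)$. Also $K^{-1}\sum_bs_b=o_p(1)$. Thus
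$$M(\mathbf1)=\|h+G(\mathbf1)\|^2-\operatorname{tr}\Lambda+o_p(1),\qquad M(s)=\|G(s)\|^2-\operatorname{tr}\Lambda+o_p(1).$$
Given the signs, $G(s')=\theta G(s)+(1-\theta^2)^{1/2}G'$, where $G'\sim N(0,\Lambda)$ is independent of $G(s)$ and $\theta=K^{-1}\sum_bs_bs_b'=o_p(1)$. Consequently
$$\|G(s')\|^2-\|G'\|^2=\theta^2\{\|G(s)\|^2-\|G'\|^2\}+2\theta(1-\theta^2)^{1/2}\langle G(s),G'\rangle=o_p(1).$$

Pass to a subsequence along which each ordered eigenvalue of $\Lambda$ converges, say to $\lambda_j$. Then $\|G'\|^2-\operatorname{tr}\Lambda$ converges in law to
$$\sum_j\lambda_j(\chi^2_{1,j}-1)+N\Big(0,\,2-2\sum_j\lambda_j^2\Big),$$
with independent summands. This law is atomless and its support is an interval, so it has a unique $(1-\alpha)$-quantile $q$.

By tightness we may also assume that $\|h+G'\|^2-\operatorname{tr}\Lambda$ converges in law to some $M_\infty$. A quadratic polynomial of Gaussian variables with variance at least one falls in an interval of length $u$ with probability at most $Cu^{1/2}$ (Carbery & Wright, 2001). Hence $M_\infty$ is atomless.

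By (B2) and Step 3, $\tilde M(s)$ and $\tilde M(s')$ converge jointly to independent copies of the displayed law. Such joint convergence implies that the randomization distribution converges to that law in probability (Lehmann & Romano, 2005, Theorem 15.2.3). The rejection probability therefore tends to $P(M_\infty>q)$. Since $n'/n\to1$, this is also the limit of $\pi_\alpha(n^{1/2}\Delta,\Gamma)$. ∎

## C. Proof of Theorem 3

### C.1. A family of laws with a hidden parameter

Consider the Cayley graph of $\mathbb Z_3*\mathbb Z_3*\mathbb Z_3$. It is a tree of triangles in which each vertex lies in three triangles, one of each of three colours. Keep the vertices within distance $L$ of a root. Level $\ell\ge1$ has $6\cdot4^{\ell-1}$ vertices, so there are $d_0=2\cdot4^L-1$ in all.

Each triangle has an apex at some level and two vertices at the next. The root is the apex of three triangles. A vertex at level $1\le\ell<L$ is the apex of two of its three triangles, and a leaf lies in just one triangle. The triangles of one colour are disjoint and cover every vertex except two thirds of the leaves.

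Let $\beta>0$ be small, and let $\varpi$ be the uniform law on $[1-2\beta,1-\beta]$. Put $M_\tau=(1-\tau)I_3+\tau\mathbf1\mathbf1^\top$. For $|t|\le1/4$, define a law $\mathsf P_t$ for $Q\in\mathbb S^{d_0}[\beta^2,9]$ as follows.

1. Draw a colour uniformly.
2. On each triangle of that colour, let $Q^{1/2}$ have the diagonal block $M_\tau$, with independent $\tau\sim\varpi$.
3. Draw a single $\omega\in\{1/2,3/2\}$ with mean $1+t$. Let $Q^{1/2}$ have the diagonal entry $\omega$ at every uncovered leaf. All remaining entries are zero.
4. Conjugate $Q$ by a uniformly random diagonal sign matrix.

Let $S$ be diagonal, with entry $\sigma_\ell^2$ at each vertex of level $\ell$. A triangle with values $(\sigma,\sigma',\sigma')$ contributes to $\operatorname{tr}(S^{1/2}QS^{1/2})^{1/2}$ the nuclear norm of $M_\tau\operatorname{diag}(\sigma,\sigma',\sigma')$, which is
$$\Psi_\tau(\sigma,\sigma')=(1-\tau)\sigma'+\big[\{\sigma+(1+\tau)\sigma'\}^2+2\tau^2(\sigma-\sigma')^2\big]^{1/2}.$$
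To see this, split off the eigenvector $(0,1,-1)^\top$. What remains is a $2\times2$ matrix $(m_{ij})$ with positive determinant, whose nuclear norm is $\{(m_{11}+m_{22})^2+(m_{12}-m_{21})^2\}^{1/2}$.

Let $\Psi=\int\Psi_\tau\,d\varpi$. The random signs make $ET_S^Q$ diagonal. The derivative of $\operatorname{tr}(S^{1/2}QS^{1/2})^{1/2}$ with respect to $S_{vv}^{1/2}$ is $S_{vv}^{1/2}(T_S^Q)_{vv}$. By strict convexity, $S$ is the Fréchet mean of $\mathsf P_t$ exactly when $ET_S^Q=I$, that is, when
$$\sigma_0=\partial_1\Psi(\sigma_0,\sigma_1),\tag{C1}$$
$$3\sigma_\ell=\tfrac12\partial_2\Psi(\sigma_{\ell-1},\sigma_\ell)+2\partial_1\Psi(\sigma_\ell,\sigma_{\ell+1})\qquad(1\le\ell<L),\tag{C2}$$
$$3\sigma_L=\tfrac12\partial_2\Psi(\sigma_{L-1},\sigma_L)+2(1+t).\tag{C3}$$

We solve these equations outwards from the root, as one does for radial eigenfunctions on trees (Figà-Talamanca & Picardello, 1983). Up to terms of third order at $(1,1)$,
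$$\Psi(\sigma,\sigma')=\sigma+2\sigma'+\theta(\sigma-\sigma')^2,\qquad\theta=\int\frac{\tau^2}{2+\tau}\,d\varpi .$$
By the implicit function theorem, (C2) defines a smooth map $(\sigma_{\ell-1},\sigma_\ell)\mapsto(\sigma_\ell,\sigma_{\ell+1})$ near the fixed point $(1,1)$. The eigenvalues of its derivative there are the roots of
$$4z^2+(3/\theta-5)z+1=0 .$$
As $\beta\to0$, we have $\theta\to1/3$ and both roots tend to $-1/2$.

Put $\lambda=4^{-1/(2+\delta)}\in(1/2,1)$, and fix $\beta$ so small that both roots have modulus below $\lambda$. In a suitable norm, the map is then a $\lambda$-contraction near the fixed point.

For $u$ near one, set $\sigma_0=\partial_1\Psi(u,1)$ and $\sigma_1=\sigma_0/u$. Since $\partial_1\Psi$ is homogeneous of degree zero, (C1) holds. Define $\sigma_2,\dots,\sigma_L$ by (C2), and then $t=t(u)$ by (C3). For all $u$ in an interval $(1,1+c)$ that does not depend on $L$, and all large $L$, we obtain a diagonal matrix $S(u)$ such that
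$$S(u)\ \text{is the Fréchet mean of}\ \mathsf P_{t(u)},\qquad|t(u)|\le t_*:=C\lambda^L.\tag{C4}$$

### C.2. A perturbation that moves the mean only at chosen values

Let $\chi$ satisfy $|\chi|\le1$ and $\int\chi\,d\varpi=0$. Define $\mathsf P_t^\chi$ like $\mathsf P_t$, except that the triangle containing the root draws $\tau$ from $(1+\chi)\varpi$. Fix a finite set $\mathcal U\subset(1,1+c)$.

**Claim.** *There is $c_1>0$, independent of $L$, such that for every $\mathcal U_1\subset\mathcal U$ one can choose $\chi$ with the following property. The Fréchet mean of $\mathsf P^\chi_{t(u)}$ equals $S(u)$ for $u\in\mathcal U\setminus\mathcal U_1$, and is at distance at least $c_1$ from $S(u)$ for $u\in\mathcal U_1$.*

*Proof.* Put $q_u(\tau)=(u+1+\tau)^2+2\tau^2(u-1)^2$ and
$$f_u(\tau)=\partial_1\Psi_\tau(u,1)=\{u+1+\tau+2\tau^2(u-1)\}\,q_u(\tau)^{-1/2}.$$
The quadratic $q_u$ has two simple non-real zeros, and they satisfy $\operatorname{Re}(1/\tau)=-1/(u+1)$. Different values of $u$ thus give different zeros.

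Analytic continuation around one zero of $q_u$ changes the sign of $f_u$. It leaves unchanged the functions
$$1,\qquad f_{u'}(\tau),\qquad\Psi_\tau(u',1)\qquad(u'\in\mathcal U\setminus\{u\}).$$
Hence $f_u$ is not in their span. Let $\chi_u\ne0$ be the residual of $f_u$ after projection onto that span in $L^2(\varpi)$. Take $\chi=c_2\sum_{u\in\mathcal U_1}\chi_u$, where $c_2^{-1}=\sum_{u\in\mathcal U}\sup|\chi_u|$.

If $u\notin\mathcal U_1$, then $\chi$ is orthogonal to both $f_u$ and $\Psi_\cdot(u,1)$. By Euler's identity, the perturbation changes neither partial derivative of $\Psi$ at $(\sigma_0,\sigma_1)$. Equations (C1)–(C3) therefore still hold.

If $u\in\mathcal U_1$, the gradient at $S(u)$ of the perturbed Fréchet function has root entry $-c_2\sigma_0^{-1}\int\chi_u^2\,d\varpi$. This number is nonzero and does not depend on $L$. The gradient is $C$-Lipschitz by Lemma 1(ii), so its zero is at distance at least $c_1$ from $S(u)$. ∎

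### C.3. The two priors

Let $L$ be minimal with $d_0\ge n^{1+\delta}$, and let $N=\lfloor d/d_0\rfloor$. Then $d_0\asymp n^{1+\delta}$, and (C4) gives
$$nt_*^2\le Cn\,d_0^{-2/(2+\delta)}\le Cn^{-\delta/(2+\delta)}.$$
Fix an integer $j_0>2a(2+\delta)/\delta$ and a set $\mathcal U$ of $j_0+2$ points. The vectors $(1,t(u),\dots,t(u)^{j_0})$, $u\in\mathcal U$, are linearly dependent. Normalize the positive and negative parts of a dependence relation. This gives probability measures $\mu_0,\mu_1$ with disjoint supports $\mathcal U_0,\mathcal U_1$, under which $t(u)$ has the same first $j_0$ moments. Take $\chi$ from the Claim for this $\mathcal U_1$.

For $\mathbf u=(u_1,\dots,u_N)$, define a two-group law. The response is the direct sum of $N$ conditionally independent blocks and an identity matrix of size $d-Nd_0$. Block $l$ has law $\mathsf P_{t(u_l)}$ if $Z=-1$, and law $\mathsf P^\chi_{t(u_l)}$ if $Z=1$. Let $\mathscr N_n$ and $\mathscr A_n$ consist of the laws with $\mathbf u\in\mathcal U_0^N$ and $\mathbf u\in\mathcal U_1^N$, respectively.

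The Fréchet mean of a direct sum is the direct sum of the Fréchet means. By the Claim, $H_0$ holds on $\mathscr N_n$, and $\|\Delta\|^2\ge c_1^2N\ge cd/n^{1+\delta}$ on $\mathscr A_n$.

**Proof of (i) and (ii).** Given $X$, the element $\xi$ is a direct sum of $N$ independent centred components, each of squared norm at most $Cd_0$. Its covariance is therefore block diagonal, and Lemma 2 gives
$$\|\Gamma\|_{\rm HS}\le4\|\Gamma_0\|_{\rm HS}\le C[\![\xi]\!]^2\le CN^{1/2}d_0 .$$
For the reverse bound, let $n_L\asymp d_0$ be the number of leaves in a block. Let $A_l$ be the coordinate projection onto the leaves of block $l$, divided by $n_L^{1/2}$. These matrices are orthonormal.

Given $Z=-1$, the variable $\langle A_l,T^Q_{B_{-1}}\rangle$ equals $\frac23n_L^{1/2}\omega/\sigma_L$ plus a term independent of that block's $\omega$. Its variance is thus at least $cd_0$. By (3), $\|\Gamma\|_{\rm HS}\ge cN^{1/2}d_0$. This proves (i), (ii) and Assumption 4. Example 2 supplies Assumptions 1–3, and the resulting $\kappa$ depends only on $\beta$.

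**Proof of (iii).** Draw $\mathbf u$ from $\mu_0^{\otimes N}$ or from $\mu_1^{\otimes N}$. The sample is a function of the $nN$ variables $\omega$ and of further variables, independent of them, whose law does not involve $\mathbf u$.

In one block, write $\omega_i=1+\varepsilon_i/2$. Relative to uniform signs, $(\varepsilon_1,\dots,\varepsilon_n)$ has density
$$\prod_{i=1}^n(1+2t\varepsilon_i)=\sum_{A\subset[n]}(2t)^{|A|}\prod_{i\in A}\varepsilon_i .$$
The two mixtures have equal coefficients for $|A|\le j_0$. By Parseval's identity, for large $n$ their total variation distance is at most
$$\Big\{\sum_{j>j_0}\binom nj(2t_*)^{2j}\Big\}^{1/2}\le2(4nt_*^2)^{(j_0+1)/2}=o(n^{-a}).$$
The $\omega$'s of different blocks are independent, and $N\le n^a$. The total variation distance between the two mixtures of the full sample therefore tends to zero, which proves (iii). ∎

## D. Proof of Corollary 1

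**Upper bounds.** For $a<1$, Theorem 2 with $\alpha\to0$ sufficiently slowly gives $\rho^*\le b-1$.

For any $a$, Proposition 1 with $r=0$ shows that the empirical Fréchet function of each group is strongly convex on $\mathbb S^d[1/\kappa,4\kappa]$. This set contains both its minimizer and $B_z$. For a group of size $n_z$, the gradient at $B_z$ has mean square at most $Cd/n_z$. The sample means therefore estimate $B_1-B_{-1}$ with squared error $O_p(d/n)$, uniformly over the class. Hence $\rho^*\le a-1$.

**Lower bounds.** Let $j=\lfloor cn^b\rfloor$ and $Q=\operatorname{diag}(\omega^2I_j,I_{d-j})$, where $\omega\in\{1/2,3/2\}$ and $E(\omega\mid Z)=1+tZ$. Then $\|\Delta\|^2=16jt^2$. By (3) and $\|\xi\|^2\le Cj$, both $\|\Gamma\|_{\rm HS}$ and $\|\Gamma_0\|_{\rm HS}$ are of order $j$. The Kullback–Leibler divergence of the sample from the case $t=0$ is $O(nt^2)$. Hence $\rho^*\ge b-1$.

If $b>1$, take $1<a'<\min(a,2b-1)$ and $\delta$ so small that $(a'+1+\delta)/2<b$ and $3\delta<a'-1$. Apply Theorem 3 with $a'$, and append an identity block to reach dimension $d$. This changes none of $\|\Delta\|$, $\|\Gamma\|_{\rm HS}$ and $\|\Gamma_0\|_{\rm HS}$. Thus $\rho^*\ge a'-1-\delta$. Letting $\delta$ decrease and $a'$ increase gives $\rho^*\ge\min(a-1,2b-2)$. ∎

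## E. Proofs of Propositions 1 and 2

### E.1. Proof of Proposition 1

Xu & Li (2025a) combine monotonicity with homogeneity to treat diagonal responses. Lemma 1(i) allows the same pair of properties to be used on the Hessian for arbitrary responses. It gives
$$|h_A(S,Q)-h_A(S,Q_0)|\le r(X)\,h_A(S,Q_0).$$
Since $Ew=1$ and $Q_0$ is independent of $X$,
$$E\{w\,h_A(S,Q)\}\ge c_0\,Eh_A(S,Q_0)\ge\tfrac12c_0\kappa_0^{-1/2}\|S\|_{\rm op}^{-3/2}\|A\|^2 .$$
The same comparison for the transport map gives
$$c_0\kappa_0^{-1/2}S^{-1/2}\preceq E(wT_S^Q)\preceq2\kappa_0^{1/2}S^{-1/2}.$$
Recall that $\nabla F=I-E(wT_S^Q)$. With the eigenvectors of $S$ held fixed, $F$ therefore decreases when an eigenvalue below $c_0^2/\kappa_0$ is raised or an eigenvalue above $4\kappa_0$ is lowered. The minimum over the compact set $\mathbb S^d[c_0^2/\kappa_0,4\kappa_0]$ is thus a global minimum. It is unique by strict convexity. ∎

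### E.2. Proof of Proposition 2

Use the comparison in E.1 with $Q_0=I$ and $r\equiv\epsilon_0$. It places $E(wT_S^Q)$ between $(1\pm C\epsilon_0)S^{-1/2}$, so $\|Q^*(x)-I\|_{\rm op}\le C\epsilon_0$ and $\|\xi_i(x)\|_{\rm op}\le C\epsilon_0$. By (1),
$$\|H_xA-A/2\|_{\rm op}\le C\epsilon_0\|A\|_{\rm op}.$$
Hence $\|\psi_i(x)\|_{\rm op}\le C\epsilon_0$ for small $\epsilon_0$.

Let $\mathcal E_J=\{\hat\Xi_J\succeq\Xi/2\}$, an event of probability at least $1-Ce^{-cm}$. On it, Proposition 1 applies to the empirical law. Thus $\hat Q_J(x)$ is the global minimizer, and $F_J(x,\cdot)$ is strongly convex on $\{S\preceq4I\}$.

Repeat Step 3 of Section A with $\phi_x(v)=Q^*(x)+H_x^{-1}v$. Every value of $\phi_x$ used there lies in $\mathbb S^d[1/2,2]$. The only new term is
$$\|\nabla F\{x,Q^*(x)+\bar\psi(x)\}-\bar\xi(x)\|\le C\|\bar\psi(x)\|_{\rm op}\|\bar\psi(x)\|,$$
where the bound follows by differentiating (1). By Lemma 4, its mean square is at most $Cd\log(2d)/m^2$. In the notation of Section B,
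$$[\![V_b]\!]^2\le\frac{Cd\log(2d)}{m\gamma}=O(n^{-c}),\qquad\beta_n=\frac{Cd}{n\gamma}\to0 .$$
Section B uses only these two bounds and the probability of the events $\mathcal E_b$, so its conclusion holds. ∎

## F. Technical lemmas

**Proof of Lemma 1.** Apply $M^{-1/2}=(2/\pi)\int_0^\infty(M+t^2I)^{-1}dt$ to $M=Q^{1/2}SQ^{1/2}$. This gives the first formula in (1), the classical representation of the matrix geometric mean (Kubo & Ando, 1980). Differentiation gives the second.

The matrix $R_t$ increases with $Q$ and decreases with $S$. If $0\preceq R\preceq R'$, then
$$\operatorname{tr}(RARA)\le\operatorname{tr}(R'ARA)\le\operatorname{tr}(R'AR'A).$$
This proves monotonicity. Homogeneity follows by rescaling $t$, and the scalar value by direct integration.

For (ii), monotonicity gives $T_S^Q\preceq\kappa I$. The $j$th derivative of $R_t$ is a signed sum of $j!$ products of the form $R_tA_1R_t\cdots A_jR_t$, and $\|R_t\|_{\rm op}\le\kappa/(1+t^2)$. ∎

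**Lemma 2.** *Let $U,V$ be square-integrable random elements of a Hilbert space.*

*(a) $[\![\cdot]\!]$ satisfies the triangle inequality, and $[\![U1_{\mathcal E}]\!]^2\le[\![U]\!]^2\le E\|U\|^2$ for every event $\mathcal E$.*

*(b) If $U$ and $V$ are independent, then $E\langle U,V\rangle^2\le[\![U]\!]^2[\![V]\!]^2$.*

*(c) If $L$ is a random bounded operator independent of $U$, then $[\![LU]\!]^2\le E\|L\|^2\,[\![U]\!]^2$.*

*Proof.* Part (a) follows from
$$[\![U]\!]^2=\sup\{E\langle U,BU\rangle:B\succeq0,\ \|B\|_{\rm HS}\le1\}.$$
With $M_U=E(U\otimes U)$, parts (b) and (c) follow from $E\langle U,V\rangle^2=\operatorname{tr}(M_UM_V)$ and $M_{LU}=E(LM_UL^*)$. ∎

**Lemma 3.** *Suppose Assumptions 1–3 hold and $\nu$ is a fixed measure on finitely many pairs with $x\ne x'$. For each pair, let $\mathbf e=(e\{Q^*(x)\},e\{Q^*(x')\})$, and suppose that $E(\mathbf e\otimes\mathbf e\mid X)\succeq c\,E(\mathbf e\otimes\mathbf e)$. Then $\|\Gamma\|_{\rm HS}\ge c'\|\Gamma_0\|_{\rm HS}$.*

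*Proof.* Write $\eta(x,x')=L_X\mathbf e$, where $L_X=(w(x,X)H_x^{-1},-w(x',X)H_{x'}^{-1})$. Let $M=E(\mathbf e\otimes\mathbf e)$. Choose an affine $f$ with $Ef(X)^2=1$, $f(x')=0$ and $|f(x)|\ge c\|x-x'\|$. Then $\bar L=E\{f(X)L_X\}=(f(x)H_x^{-1},0)$. By Cauchy–Schwarz and the boundedness of $w$, for every $A\in\mathbb S^d$,
$$E\langle A,\eta(x,x')\rangle^2\ge cE\|M^{1/2}L_X^*A\|^2\ge c\|M^{1/2}\bar L^*A\|^2\ge c'E\langle A,\psi(x)\rangle^2 .$$
The same bound holds with $\psi(x')$. Applying Lemma 2 over the finitely many pairs completes the proof. ∎

**Lemma 4.** *Let $\zeta_1,\dots,\zeta_N$ be independent and centred.*

*(a) If they take values in a Hilbert space and have norm at most $b$, then*
$$P\Big(\Big\|\sum_i\zeta_i\Big\|\ge t\Big)\le2\exp\{-t^2/(2Nb^2)\}.$$

*(b) If they are symmetric $q\times q$ matrices with spectral norm at most $b$, then*
$$P\Big(\Big\|\sum_i\zeta_i\Big\|_{\rm op}\ge t\Big)\le2q\exp\{-t^2/(8Nb^2)\}.$$

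*Proof.* These are Theorem 3.5 of Pinelis (1994) and Theorem 1.3 of Tropp (2012). ∎
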